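\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\mass}{\mathrm{mass}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{One Random Tree Suffices:\\ Scalable Differentially Private Clustering for All $k$ at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study private $k$-median and $k$-means for $n$ points in the unit ball of $\R^d$. A popular heuristic cuts the space with random hyperplanes until the cells are small, and reports a noisy mean for each cell. We give a worst-case guarantee for this heuristic, and show that a variant of it summarizes the data for all values of $k$ at once.

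Our $\eps$-differentially private algorithm runs in time $\tilde O(nd)$ and releases one synthetic distribution. It is not told $k$, the objective, or the desired accuracy. With probability $0.99$, for every $k$, every $\gamma\in(0,1]$ and every set of $k$ centers, the release preserves both clustering costs up to a factor $1\pm\gamma$ and an additive error $(2k)^{O(1/\gamma^2)}\cdot\tilde O(d/\eps)$, even under constraints on the cluster sizes. The same release yields a constant approximation with additive error $\tilde O(k^{1.01}d/\eps)$. The algorithm post-processes a single noisy histogram, so it takes a constant number of MPC rounds and extends to one round of local privacy.

The proof rests on a geometric theorem: for every set of $k$ centers, even one chosen after seeing the tree, the vector of distances to the centers is nearly constant on a typical leaf. The exponent $1/\gamma^2$ in this theorem is optimal, even among partitions tailored to the data.
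\end{abstract}

\section{Introduction}

In $k$-median and $k$-means we are given $n$ points, and we look for $k$ centers that minimize the sum of the distances, or of the squared distances, from each point to its closest center. When the points describe individuals, the computation should be \emph{differentially private} (DP): replacing one point should barely change the distribution of the output~\cite{dwork}.

\paragraph{Private Clustering.}
A private algorithm can only promise a cost of $\alpha\cdot\opt+\beta$, and the usual goal is to make $\alpha$, $\beta$ and the running time small for a given $k$. An analyst, however, rarely knows $k$ in advance. She may also want to compare objectives, balance the clusters, or evaluate centers of her own. Each new run on the data spends privacy. It is therefore much more useful to release one private summary on which all of these tasks can be carried out.

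\paragraph{Previous Work.}
A line of work~\cite{balcan,SK18,GKM20,NCX21} led to polynomial-time algorithms whose ratio is within $1+\gamma$ of the best non-private one~\cite{GKM20}. It also showed that an additive error of about $k\sqrt d$ is necessary, even under approximate DP~\cite{NCX21}.

Cohen-Addad et al.~\cite{source} turned to scalability. They add noise to the counts of a random quadtree, stop splitting at cells with few points, and solve the problem in the tree metric. This gives ratio $O(d^{3/2}\log n)$ for $k$-median. As trees distort squared distances badly, $k$-means requires a sequence of trees and has ratio $\mathrm{poly}(d,\log n)$. In their large experiments the only serious competitor was a heuristic of Chang and Kamath~\cite{CK21}, which truncates a tree of random hyperplanes and clusters the noisy means of the leaves. They point out that this heuristic has no guarantee, and they ask for scalable methods with better ones. The heuristic remains a standard baseline~\cite{PEmeans}.

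Later algorithms reach the non-private ratio in the massively parallel (MPC) model~\cite{CEMNZ22,DHS24}, and for $k$-means in one round of local privacy~\cite{CGKM21,DHS24}. For $k$-median, the one-round algorithm of~\cite{DHS24} loses a factor $2$. These algorithms project the data to about $\log(k)/\gamma^2$ dimensions~\cite{MMR19}. They thus need $\gamma$ and a bound on $k$, which then fix the error, and their guarantee concerns the solution they return.

A summary that preserves the cost of \emph{every} solution is a private coreset~\cite{FFKN09}. The published constructions with factor $1\pm\gamma$ are for a given $k$, and either take exponential time or have error exponential in $d$. Ghazi et al.~\cite{hardness} discuss this barrier and prove hardness results.

\paragraph{Our Results and Techniques.}
We show that a truncated random tree loses almost nothing, provided that it is used to \emph{group} the points and not to \emph{measure} distances.

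Our first contribution is a private summary for all $k$ at once (Theorem~\ref{thm:main}). We build one tree, and replace each leaf by a sphere with about the same weight, mean and variance. This takes time $\tilde O(nd)$. For every $k$, the same output gives all the guarantees below, where $z=1$ for $k$-median and $z=2$ for $k$-means.
\begin{center}
\begin{tabular}{ll}
\hline
Multiplicative guarantee & Additive error, in units of $\tilde O(d/\eps)$\\
\hline
all solutions preserved up to $1\pm\gamma$ & $(2k)^{O(1/\gamma^2)}$\\
$O(c^z)$-approximation, for any $c\ge1$ & $k^{1+1/c}$\\
$O(\log^z(2k))$-approximation & $k$\\
\hline
\end{tabular}
\end{center}
The first line also holds under arbitrary constraints on the cluster sizes. Under $(\eps,\delta)$-DP, $d$ becomes $\sqrt{d\log(2/\delta)}$. The algorithm takes $O(1)$ MPC rounds, and it has a one-round locally private version (Section~\ref{sec:mpc}).

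Our second contribution is the geometric theorem behind this result (Theorem~\ref{thm:leaves}). Its proof has two steps.
\begin{itemize}
\item The points close to an optimal center fall into few cells. Truncation therefore stops only a few of them early, and these can be charged to the additive error. This removes the difficulty with squared distances: a point may well be cut from its center near the root, but if many points are, they form large cells that keep being split.
\item Distances are integrals over cuts, and points in the same cell agree on all the cuts that were drawn. A symmetrization argument then shows that the \emph{worst} center in $\R^d$ distinguishes such points no better than a \emph{random} signed sum of cuts does (Lemma~\ref{lem:key}). No net of candidate centers is needed, so the dimension never appears.
\end{itemize}

Third, the same theorem gives a guarantee for the Chang--Kamath heuristic itself (Section~\ref{sec:simhash}). Finally, we show that its exponent $1/\gamma^2$ cannot be improved by any partition (Section~\ref{sec:lower}).

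The closest non-private results are the partition coresets of Feldman, Schmidt and Sohler~\cite{FSS20} and of Cohen-Addad, Saulpic and Schwiegelshohn~\cite{CSS23}. They split the data by recursively solving $k$-clustering problems. We show that random cuts, which ignore both the data and $k$, can do the splitting.

Several ingredients come from earlier work. Noisy truncation is from~\cite{source,CK21}, and thresholds that grow with the level are from~\cite{FS05}. Our cuts are the hash functions of~\cite{DIIM04} taken modulo two. Counting the likely hash values near a point goes back to~\cite{Panigrahy06}, and trade-offs between the ratio and the exponent of $k$ appear in~\cite{CJN22}. Symmetrization and contraction are standard~\cite{LT91}, and are used for hyperplane tessellations in~\cite{PV14}. Recording the spread of a point by one extra number is from~\cite{SW18}, and we estimate it with random Fourier features~\cite{RR07}.

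\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
The input is a multiset $P$ of $n$ points in the unit ball of $\R^d$. For a ball of radius $\Lambda$, multiply all additive errors by $\Lambda^z$. Throughout, $z\in\{1,2\}$. For a measure $Q$ and a set $S$ of centers, let $\cost(Q,S)=\int\min_{s\in S}\|x-s\|^z\,dQ(x)$. We view $P$ as a measure of mass $n$, and write $\opt_{k,z}$ for its optimal cost with $k$ centers.

We assume that $n$ exceeds an absolute constant, since our error bounds are otherwise trivial. The notation $\tilde O$ hides powers of $\log n$. We set
\[
L=\lceil\ln^2n\rceil,\qquad \Err(k,\gamma)=k\cdot(2k)^{O(1/\gamma+1/\gamma^2)}.
\]
The constant in the exponent is absolute, and may differ between statements. Dividing $\gamma$ by a constant only changes this constant.

To compare a summary with the data, we use the pseudometric
\[
\gap_S(x,y)=\max_{s\in S}\big|\,\|x-s\|-\|y-s\|\,\big|\;\le\;\|x-y\|.
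\]
For a measure $Q$ of mass $n$, define
\[
\Delta_{k,z}(P,Q)=\sup_{|S|\le k}\ \inf_{\pi}\Big(\int\gap_S(x,y)^z\,d\pi(x,y)\Big)^{1/z},
\]
where $\pi$ ranges over the couplings of $P$ and $Q$. Composing couplings shows that $\Delta_{k,z}$ satisfies the triangle inequality.

\begin{fact}\label{fact:cost}
If $|S|\le k$, then $|\cost(P,S)^{1/z}-\cost(Q,S)^{1/z}|\le\Delta_{k,z}(P,Q)$. The same holds if the cost is minimized over the fractional assignments whose vector of cluster sizes lies in a given set.
\end{fact}
\begin{proof}
A coupling turns an assignment of one measure into an assignment of the other, with the same cluster sizes. Apply Minkowski's inequality.
\end{proof}

\paragraph{Differential privacy.}
The size $n$ is public, and two inputs are neighbors if they differ in one point. An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(P)\in O]\le e^\eps\Pr[\mathcal A(P')\in O]+\delta$ for all neighbors and all events $O$. It is $\eps$-DP if $\delta=0$. We take $\eps<1$. Post-processing preserves privacy.

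Consider a table of vectors in $\R^{d'}$. It has \emph{sensitivity} $b$ if, between neighbors, the norms of the changes of its entries sum to at most $b$. We use two standard mechanisms, which add independent noise to each entry.
\begin{itemize}
\item Noise of density proportional to $e^{-\eps\|x\|/b}$ gives $\eps$-DP, by the triangle inequality. Its norm has a Gamma distribution, and is $O(b(d'+L)/\eps)$ with probability $1-e^{-L}$.
\item The Gaussian mechanism~\cite{dwork} gives $(\eps,\delta)$-DP. Its noise has norm $O(b\sqrt{(d'+L)\log(2/\delta)}/\eps)$ with probability $1-e^{-L}$.
\end{itemize}

\paragraph{Random cuts.}
Let $(X,\rho)$ be a metric space. A \emph{cut} is a map $h:X\to\{0,1\}$. It \emph{separates} $x$ and $y$ if $h(x)\ne h(y)$. A \emph{cut system} is a sequence of finite measures $\lambda_1,\dots,\lambda_J$ on cuts, where $1\le J\le\lceil\log_2n\rceil$, with the following properties for every $j$ and an absolute constant $C_0\ge1$.
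\begin{enumerate}
\item[(P1)] For all $x,y$, we have $\lambda_j\{h:h(x)\ne h(y)\}\ge\min(\rho(x,y),L2^{-j})/C_0$.
\item[(P2)] For every $c\in X$ there is a \emph{margin} $m_c(h)\ge0$ such that, for all $u\ge0$ and $x\ne c$,
\[
\lambda_j\{m_c\le u\}\le C_0u,\qquad
\lambda_j\{h(x)\ne h(c),\ m_c\ge u\}\le C_0\,\rho(x,c)\,e^{-u^2/(2\rho(x,c)^2)}.
\]
\item[(P3)] For all $c,s\in X$ there is a function $\xi$ from cuts to $[-1,1]$ such that, for all $x$,
\[
\Big|\rho(x,s)-\rho(c,s)-\int\xi(h)\,\one[h(x)\ne h(c)]\,d\lambda_j(h)\Big|\le C_0\,\frac{2^j\rho(x,c)^2}{L}.
\]
\end{enumerate}
We draw independent Poisson processes $H_1,\dots,H_J$ of cuts, where $H_j$ has intensity $2^j\lambda_j$. A \emph{level-$j$ cell} is a maximal subset of $P$ on which every cut of $H_1,\dots,H_j$ is constant. The only level-$0$ cell is $P$.

We use two facts on Poisson processes. If $H$ has intensity $\nu$, then $\E\prod_{h\in H}f(h)=\exp\int(f-1)\,d\nu$ (Campbell's formula). A Poisson variable of mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

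Our algorithm uses \emph{stripe cuts} on $\R^d$, with $J=\lceil\log_2n\rceil$. At level $j$, let $w=L2^{-j}$, draw $g\sim N(0,I_d)$ and $b$ uniform in $[0,2w)$, and set
\[
h(x)=\lfloor(\ip gx+b)/w\rfloor\bmod2 .
\]
Let $\lambda_j$ be $\sqrt{\pi/2}\cdot w$ times the law of $h$. Each level then has $\sqrt{\pi/2}\cdot L$ cuts in expectation.

\begin{lemma}\label{lem:stripes}
Stripe cuts form a cut system for the Euclidean metric.
\end{lemma}
\begin{proof}
Fix $x,c$, and let $r=\|x-c\|$ and $Y=\ip g{x-c}\sim N(0,r^2)$. Given $g$, the cut separates $x$ and $c$ with probability $\mathrm{dist}(Y,2w\mathbb Z)/w$.

(P1) If $r\le w$, then $\E\,\mathrm{dist}(Y,2w\mathbb Z)\ge\E|Y|\one[|Y|\le r]=\Omega(r)$. If $r>w$, use $\mathrm{dist}(Y,2w\mathbb Z)\ge\frac w\pi(1-\cos(\pi Y/w))$. The right side has expectation $\frac w\pi(1-e^{-\pi^2r^2/2w^2})=\Omega(w)$.

(P2) Define $v\in[-w/2,w/2)$ by $\ip gc+b+v\in w\mathbb Z$. It is uniform and independent of $g$. Take $m_c=|v|$, so that $\lambda_j\{m_c\le u\}\le\sqrt{2\pi}\,u$. A cut that separates $x$ and $c$ has $m_c\le|Y|$. The second measure is therefore at most $\sqrt{2\pi}\,\E(|Y|-u)_+\le2re^{-u^2/2r^2}$.

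(P3) Let $\psi(y)=|y+\ip g{c-s}|$, so that $\|x-s\|-\|c-s\|=\sqrt{\pi/2}\,\E[\psi(Y)-\psi(0)]$. Take $\xi=\mathrm{sign}(v)\psi'(v)$. If $|Y|\le w/2$, the cut separates $x$ and $c$ exactly when $v$ lies between $0$ and $Y$, and so
\[
w\,\E_b\big[\xi\,\one[h(x)\ne h(c)]\big]=\psi(Y)-\psi(0).
\]
If $|Y|>w/2$, both sides have absolute value at most $|Y|\le2Y^2/w$. Averaging over $g$, the error is $O(r^2/w)$.
\end{proof}

\section{Simple algorithm for all $k$}\label{sec:alg}

\paragraph{Algorithm}
List the cuts of $H_1$, then those of $H_2$, and so on. They define a complete binary tree, in which the $i$-th cut splits all nodes of depth $i-1$. For a node $u$, let $P_u$ be the input points that reach it, and let $n_u=|P_u|$. Let $\lev(u)$ be the largest $j$ such that all cuts of $H_1,\dots,H_j$ are applied above $u$. The algorithm proceeds only if the depth is at most $D=2LJ$.

We also draw $g_1,\dots,g_{L^3}\sim N(0,I_d)$, and define the unit vectors
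\[
F_j(x)=L^{-3/2}\Big(\cos\big(2^jL^{-2}\ip{g_i}x\big),\ \sin\big(2^jL^{-2}\ip{g_i}x\big)\Big)_{i\le L^3}.
\]
They will give the variance of a small cell without a second pass over the data. The \emph{histogram} assigns to each node $u$ the vector
\[
(n_u,s_u,f_u)=\sum_{p\in P_u}\big(1,\ p,\ F_{\lev(u)}(p)\big).
\]
It has sensitivity $4(D+1)$. Let $(\tilde n_u,\tilde s_u,\tilde f_u)$ be the noisy entry, which is sampled the first time it is needed. Let $\sigma\ge1$ be the bound on the noise from Section~\ref{sec:prelim}, so $\sigma=\tilde O(d/\eps)$ for $\eps$-DP. Set $\tau_0=L^4\sigma$ and $\tau=L^5\tau_0$.

\begin{algorithm}[h]
\caption{DP-Summary($P$)}\label{alg:main}
\begin{algorithmic}[1]
\State Draw the cuts and the $g_i$. If some $|H_j|\notin[1,2L]$, return mass $n$ at the origin.
\State Give the root weight $W=n$, and put it in a queue. Set $Q\gets0$.
\While{the queue is not empty}
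\State Pop a node $u$, and let $j=\lev(u)$.
\If{$j<J$ and $\tilde n_u>\tau2^j$} \Comment{$u$ is split}
\State Let $v,v'$ be the children of $u$, with $\tilde n_v\le\tilde n_{v'}$. Add both to the queue.
\State $W_v\gets\min(\tilde n_v,W_u)$ if $\tilde n_v>\tau_02^j$, and $W_v\gets0$ otherwise. Set $W_{v'}\gets W_u-W_v$.
\Else \Comment{$u$ is a leaf}
\State $\tilde\mu_u\gets\tilde s_u/\max(\tilde n_u,1)$, projected on the unit ball.
\State $\tilde y_u\gets L^22^{-j}\big(1-\|\tilde f_u/\max(\tilde n_u,1)\|^2\big)_+^{1/2}$, capped at $1$.
\State Add to $Q$ mass $W_u$, spread uniformly on the sphere of center $\tilde\mu_u$ and radius $\tilde y_u$.
\EndIf
\EndWhile
\State \textbf{Return} $Q$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} is $\eps$-DP. With probability at least $0.99$, it runs in time $\tilde O(nd)$ and, simultaneously for all $k\ge1$, $z\in\{1,2\}$ and $\gamma>0$,
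\[
\Delta_{k,z}(P,Q)^z\le\gamma^z\,\opt_{k,z}+\Err(k,\gamma)\cdot\tilde O(\sigma),\qquad\sigma=\tilde O(d/\eps).
\]
With Gaussian noise it is $(\eps,\delta)$-DP, and $\sigma=\tilde O(\sqrt{d\log(2/\delta)}/\eps)$.
\end{theorem}

\begin{corollary}\label{cor:main}
On the same event, the following hold for every $k$ and for both objectives.
\begin{enumerate}
\item For every $\gamma\in(0,1]$ and every set $S$ of $k$ centers, with or without size constraints,
\[
|\cost(Q,S)-\cost(P,S)|\le\gamma\,\cost(P,S)+(2k)^{O(1/\gamma^2)}\,\tilde O(\sigma).
\]
\item For every $c\ge1$, any $O(1)$-approximate solution for $Q$ has cost $O(c^z)\,\opt_{k,z}+\tilde O(k^{1+1/c}\sigma)$ on $P$.
\end{enumerate}
\end{corollary}
\begin{proof}
Write $\Delta=\Delta_{k,z}(P,Q)$, and use Fact~\ref{fact:cost}. In the first item the left side is at most $\Delta$ for $z=1$, and at most $\gamma\,\cost(P,S)+(1+1/\gamma)\Delta^2$ for $z=2$. Now use $\opt_{k,z}\le\cost(P,S)$ and rescale $\gamma$. In the second item the cost is $O(\opt_{k,z}+\Delta^z)$. Take $\gamma$ to be a large constant times $c$.
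\end{proof}

\paragraph{Analysis}
We first state the geometric theorem. It concerns any cut system, with $\gap_S$ and $\opt_{k,z}$ defined through $\rho$.

A level-$j$ cell is \emph{heavy} if it has more than $\tau2^j$ points. A partition of $P$ is \emph{admissible} if every heavy cell is a union of parts. We define the oscillation of a part $A$ and the truncated mass of the tree by
\[
\osc_S(A)=\Big(\frac1{|A|^2}\sum_{p,q\in A}\gap_S(p,q)^2\Big)^{1/2},\qquad
\mass_z=\sum_{j=1}^J2^{-jz}\!\!\sum_{\text{level-}j\text{ cells }U}\!\!\min(|U|,\tau2^j).
\]

\begin{theorem}\label{thm:leaves}
Fix a cut system on $(X,\rho)$, a multiset $P\subseteq X$ of $n$ points with diameter at most $4$, and $\tau\ge1$. With probability at least $0.995$, both of the following hold.
\begin{enumerate}
\item Every level-$j$ cell has diameter at most $L2^{-j}$.
\item For all $k\ge1$, $z\in\{1,2\}$ and $\gamma>0$, all admissible partitions, and all $S\subseteq X$ with $|S|\le k$,
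\[
\mass_z+\sum_{\text{parts }A}|A|\,\osc_S(A)^z\le\gamma^z\,\opt_{k,z}+\tilde O\big(\Err(k,\gamma)\,\tau+n2^{-Jz}\big).
\]
\end{enumerate}
\end{theorem}

We prove it in Section~\ref{sec:leaves}. In the rest of this section we assume its conclusions, together with three events that each fail with probability at most $1/n$.
\begin{enumerate}
\item[(E1)] $1\le|H_j|\le2L$ for all $j$.
\item[(E2)] The noise has norm at most $\sigma$ at the root and at every node with a non-empty parent. There are $O(nD)$ such nodes.
\item[(E3)] For all distinct $p,q\in P$ and $e=(p-q)/\|p-q\|$, each $\ip{g_i}e^2$ is at most $L$, and their average over $i$ lies in $[1-1/L,1+1/L]$.
\end{enumerate}
By (E2), a split node $u$ has $n_u\ge\tau2^{\lev(u)}/2$. In particular no empty node is split, so (E2) covers every visited node.

A heavy level-$j$ cell is the point set of a node of depth $|H_1|+\dots+|H_j|$. Every proper ancestor of that node has level at most $j-1$ and noisy count above $\tau2^j-\sigma$, so it is split. Hence the non-empty leaves form an admissible partition.

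The next three lemmas deal with the weights, the noise in the spheres, and the replacement of a leaf by a sphere.

\begin{lemma}\label{lem:weights}
Suppose that the root is split. Every leaf $u$ with $W_u>0$ has $n_u\ge\tau_02^{\lev(u)}/4$ and $W_u\le5n_u$. Let $P'$ give weight $W_u/n_u$ to each point of each leaf $u$. Then $\Delta_{k,z}(P,P')^z=O(\mass_z)$.
\end{lemma}
\begin{proof}
We claim that a visited node $v$ of depth $i\ge1$, with parent $u$, satisfies $|W_v-n_v|\le2i\tau_02^{\lev(u)}$. The root has error zero.

Let $u$ be a split node of level $j$, with children $v,v'$ as in the algorithm. By induction, $|W_u-n_u|\le2D\tau_02^j\le n_u/8$. So $\tilde n_v\le n_u/2+\sigma\le W_u$, and the minimum in the algorithm equals $\tilde n_v$. It follows that $|W_v-n_v|\le\tau_02^j+\sigma\le2\tau_02^j$. The error at $v'$ is at most the sum of the errors at $u$ and $v$. This proves the claim.

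If $W_v>0$, then $n_v\ge\tau_02^j/2$ and $W_v\le2n_v$. The other child has $n_{v'}\ge n_u/2-2\sigma\ge n_u/4$ and $W_{v'}\le9n_u/8$. Both children have level at most $j+1$, which gives the first statement.

Now match $P$ with $P'$ from the bottom up, leaving as much mass as possible in place inside each leaf. The mass matched between the two children of a split node of level $j$ is at most $2D\tau_02^j$, and it moves by at most $L2^{-j}$.

Let $M_j$ be the inner sum in the definition of $\mass_z$. A split node of level $j$ is a union of level-$(j+1)$ cells, and it contributes at least $\tau2^j/2$ to $M_{j+1}$. At most $2L$ depths have level $j$, so there are at most $4LM_{j+1}/(\tau2^j)$ such nodes. The total cost is therefore $O(DL^3\tau_0/\tau)\,\mass_z=O(\mass_z)$.
\end{proof}

For a non-empty leaf $u$, let $\mu_u$ be the mean of $P_u$, and let $y_u^2$ be the average of $\|p-\mu_u\|^2$ over $P_u$. Note that $y_u\le1$.

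\begin{lemma}\label{lem:noise}
Suppose that the root is split. Every leaf with $W_u>0$ has $\|\tilde\mu_u-\mu_u\|+|\tilde y_u-y_u|=O(2^{-\lev(u)})$. Moreover, $\sum_{\text{leaves }u}n_u2^{-z\,\lev(u)}\le4\,\mass_z+1$.
\end{lemma}
\begin{proof}
Let $j=\lev(u)$. By Lemma~\ref{lem:weights}, the vectors $s_u/n_u$ and $f_u/n_u$ are estimated with error $O(\sigma/n_u)=O(L^{-4}2^{-j})$. This gives the bound on $\tilde\mu_u$.

For $p,q\in P_u$, let $x_i=2^jL^{-2}\ip{g_i}{p-q}$. The diameter bound and (E3) give $x_i^2\le1/L$. The quantity $\|F_j(p)-F_j(q)\|^2$ is the average of $2-2\cos x_i$, so it equals $(1\pm O(1/L))\,4^jL^{-4}\|p-q\|^2$. Averaging over $p$ and $q$,
\[
1-\|f_u/n_u\|^2=(1\pm O(1/L))\,4^jL^{-4}y_u^2.
\]
As $y_u\le L2^{-j}$, the formula for $\tilde y_u$ has error $O(2^{-j})$ without noise. The noise changes the expression under the square root by $O(L^{-4})$, and hence changes $\tilde y_u$ by $O(2^{-j})$.

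A leaf of level $j<J$ has at most $\tau2^{j+1}$ points. It is thus a union of level-$(j+1)$ cells that are not heavy, and these are counted in full in $\mass_z$. Leaves of level $J$ contribute at most $n2^{-J}\le1$.
\end{proof}

\begin{lemma}\label{lem:spheres}
Let $\Gamma=\sup_{|S|\le k}\sum_un_u\,\osc_S(P_u)^z$, where the sum is over non-empty leaves. Let $p$ be uniform in $P_u$, and let $V$ be an independent uniform unit vector. For every $S$ with $|S|\le k$,
\[
\sum_un_u\,\E\,\gap_S(p,\mu_u+y_uV)^z=O(\Gamma).
\]
\end{lemma}
\begin{proof}
Let $\bar\rho_u(s)=(\|\mu_u-s\|^2+y_u^2)^{1/2}$. This is the root mean square distance from $P_u$ to $s$. By Minkowski's inequality, $(\|p-s\|-\bar\rho_u(s))^2\le\E_{q\in P_u}(\|p-s\|-\|q-s\|)^2$. Therefore
\begin{equation}\label{eq:rms}
\E\max_{s\in S}\big(\|p-s\|-\bar\rho_u(s)\big)^2\le\osc_S(P_u)^2 .
\end{equation}
On the other side, $\|\mu_u+y_uV-s\|^2-\bar\rho_u(s)^2=2y_u\ip V{\mu_u-s}$. So these two distances differ by at most $2y_u|\ip V{e_s}|$, where $e_s$ is a unit vector.

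Let $\zeta=\min(1,\sqrt{\ln(2k)/d})$. We use two standard estimates on the sphere. First, $\E\max_{i\le k}\ip V{e_i}^2=O(\zeta^2)$ for fixed unit vectors $e_i$. Second, $\E\max_{i\le k}|\ip{V_i}e|=\Omega(\zeta)$ for a unit vector $e$ and independent copies $V_i$ of $V$. By the first estimate and~\eqref{eq:rms}, it remains to show that $\sum_un_u(\zeta y_u)^z=O(\Gamma)$.

Apply the definition of $\Gamma$ to the centers $RV_1,\dots,RV_k$, and let $R\to\infty$. For every outcome of the $V_i$ we get $\sum_un_uX_u^z\le\Gamma$, where $X_u=(\E_{p,q\in P_u}\max_i\ip{V_i}{p-q}^2)^{1/2}$. By convexity of the $L_2$ norm and the second estimate, $\E X_u=\Omega(\zeta y_u)$. Taking expectations concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cuts and the $g_i$ do not depend on the data. Given them, the noisy histogram over \emph{all} nodes is private, and $Q$ is a function of it.

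With probability $0.99$, all the events assumed above hold. Then $O(nD)$ nodes are visited, and each depth of the tree takes time $\tilde O(nd)$.

If the root is not split, then $n\le2\tau$ and $\Delta_{k,z}^z=O(n)=\tilde O(\sigma)$. Otherwise, pass from $P$ to $P'$, then to the exact spheres with weights $W_u\le5n_u$, and then to $Q$. Lemmas~\ref{lem:weights}, \ref{lem:spheres} and~\ref{lem:noise} bound these three steps, and give
\[
\Delta_{k,z}(P,Q)^z=O(\Gamma+\mass_z+1).
\]
Theorem~\ref{thm:leaves}, with $\gamma$ divided by a constant, concludes the proof.
\end{proof}

\section{The Leaves of a Random Tree}\label{sec:leaves}

In this section we prove Theorem~\ref{thm:leaves}. The absolute constants $C_1,C_2,C_3$ are chosen large enough, in this order.

Let $N_j(x,y)$ be the number of cuts of $H_j$ that separate $x$ and $y$, with $N_0=0$. Let $\mathcal E$ be the event that $N_j(p,q)>L/(2C_0)$ for all $j$ and all $p,q\in P$ with $2^j\rho(p,q)>L$. By (P1), it fails with probability at most $n^2Je^{-L/(8C_0)}\le1/n$. It implies the first item of the theorem.

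Until the last proof of this section, fix $k\le2n$, $z$, and a number $t\in[7\ln\ln n,\ln n]$. In particular $t\ge8$. Write
\[
\kappa=\ln(2k),\qquad\eta=\sqrt{\kappa/t}+\kappa/t,\qquad B=C_2(t+\kappa).
\]
Fix a set $C\subseteq P$ of at most $k$ centers with cost $O(\opt_{k,z})$. Let $c(p)$ be the center of $C$ closest to $p$, and let
\[
r(p)=\max\big(\rho(p,c(p)),\,t2^{-J}\big),\qquad\Sigma=\sum_{p\in P}r(p)^z.
\]
Let $j_0(p)$ be the largest $j\le J$ with $2^jr(p)\le t$. Then $j_0(p)\ge1$ and $t2^{-j_0(p)}\le2r(p)$. We hope that $p$ descends to level $j_0(p)$, where about $t$ cuts separate it from its center.

\subsection{Clusters meet few cells}

We describe the level-$j$ cell of $p$ by the cuts that separate $p$ from $c(p)$, and we give this description the weight
\[
\omega_j(p)=\sum_{\substack{h\in H_1\cup\dots\cup H_j\\ h(p)\ne h(c(p))}}\Big(1+\frac{2^jm_{c(p)}(h)}t\Big).
\]
This is nondecreasing in $j$, and $\omega_0(p)=0$. Let $K_j$ be the number of level-$j$ cells that contain a point with $\omega_j(p)\le C_1t$.

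\begin{lemma}\label{lem:cells}
For $j\le j_0(p)$, we have $\Pr[\omega_j(p)>C_1t]\le(2^{j-j_0(p)}/e)^t$. For every $j$, we have $\E K_j\le ke^{O(t)}$.
\end{lemma}
\begin{proof}
Let $c=c(p)$, $r=\rho(p,c)$, $v=2^{j-j_0(p)}$ and $\beta=1+\ln(1/v)$. We may assume $r>0$. We have $2^jr/t\le v$ and $\beta v\le1$, so $\beta2^jm_c/t\le m_c/r$. By (P2), the integral of $e^{m_c/r}$ over the cuts separating $p$ and $c$ is $O(r)$, for each $\lambda_i$. Campbell's formula gives
\[
\ln\E\,e^{\beta\omega_j(p)}\le\sum_{i\le j}2^ie^\beta\,O(r)=O(2^jr/v)=O(t).
\]
As $\beta\ge1$, Markov's inequality gives $\Pr[\omega_j(p)>C_1t]\le e^{-\beta t}=(v/e)^t$.

For the second claim, fix $c\in C$. The number of sets of cuts of total weight at most $C_1t$ is at most $e^{C_1t}\prod_h(1+e^{-2^jm_c(h)/t})$, where $h$ ranges over $H_1\cup\dots\cup H_j$. By (P2), $\int e^{-2^jm_c/t}\,d\lambda_i\le C_0t2^{-j}$. So Campbell's formula bounds the expectation of the product by $e^{2C_0t}$. A center and a set of separating cuts determine the cell.
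\end{proof}

Let $j(p)$ be the largest $j\le j_0(p)$ with $\omega_j(p)\le C_1t$, and let $R(p)=t2^{-j(p)}$. To measure how far $p$ can be from a center that \emph{looks} close, let
\[
a(p)=\max\big\{2^j\rho(p,c)\ :\ c\in C,\ 0\le j\le J,\ N_j(p,c)\le C_1t,\ 2^j\rho(p,c)\le L\big\}.
\]
On $\mathcal E$, the last condition follows from the previous one. We call $p$ \emph{bad} if $j(p)<j_0(p)$ or $a(p)>B$, and we set
\[
Y_1=\sum_{p\text{ bad}}R(p)^z\Big(\frac{a(p)+B}t\Big)^2.
\]

\begin{lemma}\label{lem:bad}
$\E Y_1=O\big((B/t)^2e^{-t/2}\big)\,\Sigma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cells}, $\Pr[j(p)=j_0(p)-i]\le e^{-t}2^{-8(i-1)}$ for $i\ge1$, and in that case $R(p)\le2^{i+1}r(p)$. So $\E R(p)^z\one[j(p)<j_0(p)]=O(e^{-t})\,r(p)^z$, and $\E R(p)^{2z}=O(r(p)^{2z})$.

Let $x\ge2C_0C_1t$. If $x<2^j\rho(p,c)\le L$, then by (P1) the mean of $N_j(p,c)$ is at least $2^j\rho(p,c)/C_0\ge2C_1t$. Summing the Poisson tails over $j$ and $c$ gives $\Pr[a(p)>x]\le2ke^{-x/(8C_0)}$. Hence $\E\,a(p)^4\one[a(p)>B]=O(e^{-t})$.

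The term of $p$ in $Y_1$ is at most $4t^{-2}R(p)^z\big(B^2\one[j(p)<j_0(p)]+a(p)^2\one[a(p)>B]\big)$. Take expectations, using the Cauchy--Schwarz inequality for the second summand.
\end{proof}

\subsection{No center distinguishes the points of a cell}

A \emph{matching} is a set of ordered pairs of points in which each point appears at most once in each coordinate. In the next lemma, the center and the matching are chosen \emph{after} the cuts.

\begin{lemma}\label{lem:key}
Suppose that $t\ge\kappa$. Fix $j\ge1$, a point $c$, and a set $U\subseteq P$ within distance $B2^{-j}$ of $c$. Let $\theta=C_3\sqrt{\kappa t}\,2^{-j}$ and
\[
Z=\sup_{s\in X}\ \max_M\sum_{(p,q)\in M}\big(|\rho(p,s)-\rho(q,s)|-\theta\big)_+^2,
\]
where $M$ ranges over the matchings of $U$ in which no pair is separated by a cut of $H_j$. Then $\E Z\le|U|\,\theta^2/(2k)^3$.
\end{lemma}
\begin{proof}
Write $\chi_h(x)=\one[h(x)\ne h(c)]$. We have $B\le2C_2t=O(\sqrt L)$. So by (P3), for every $s$ there is a function $\xi_s$ with values in $[-1,1]$ such that, for all $p,q\in U$,
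\begin{equation}\label{eq:crofton}
\Big|\rho(p,s)-\rho(q,s)-\int\xi_s(h)\big(\chi_h(p)-\chi_h(q)\big)\,d\lambda_j\Big|=O(2^{-j})\le\theta/2 .
\end{equation}

\emph{Removing the center.} Consider the convex function
\[
\Phi(x)=(|x|-\theta/2)_+^2=\sup_{v\in\mathbb Q}\big(vx-v^2/4-\theta|v|/2\big).
\]
Let $I$ be the set of pairs $(M,v)$, where $M$ is \emph{any} matching of $U$ and $v\in\mathbb Q^M$. This set does not depend on the cuts. For $i=(M,v)\in I$, put
\[
f_i(h)=\sum_{(p,q)\in M}v_{pq}\big(\chi_h(p)-\chi_h(q)\big),\qquad
\Psi_i=\sum_{(p,q)\in M}\big(v_{pq}^2/4+\theta|v_{pq}|/2\big).
\]
If no pair of $M$ is separated, then $f_i$ vanishes on $H_j$. So~\eqref{eq:crofton} and $|\xi_s|\le1$ give
\[
Z\le\sup_{i\in I}\Big(\int|f_i|\,d\lambda_j-2^{-j}\sum_{h\in H_j}|f_i(h)|-\Psi_i\Big).
\]

\emph{Symmetrization.} The integral equals $2^{-j}\,\E\sum_{h\in H'}|f_i(h)|$, where $H'$ is an independent copy of $H_j$. The pair $(H',H_j)$ can be generated by drawing a Poisson process $H$ of twice the intensity, and splitting it according to independent uniform signs $\epsilon_h$. By Jensen's inequality,
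\[
\E Z\le\E\sup_{i\in I}\Big(2^{-j}\sum_{h\in H}\epsilon_h|f_i(h)|-\Psi_i\Big).
\]

\emph{Contraction.} Removing the absolute values cannot decrease the right side. Indeed, for one sign $\epsilon$ and real numbers $b_i,x_i$,
\[
2\,\E\sup_i(b_i+\epsilon|x_i|)=\sup_{i,i'}(b_i+b_{i'}+|x_i|-|x_{i'}|)\le\sup_{i,i'}(b_i+b_{i'}+|x_i-x_{i'}|)=2\,\E\sup_i(b_i+\epsilon x_i).
\]
Condition on $H$, and apply this to one sign at a time. Now let $G(x)=\sum_{h\in H}\epsilon_h\chi_h(x)$. Taking the supremum over $v$, and then using convexity,
\[
\E Z\le\E\max_M\sum_{(p,q)\in M}\Phi\big(2^{-j}(G(p)-G(q))\big)\le\sum_{x\in U}\E\,\Phi\big(2^{1-j}G(x)\big).
\]

\emph{A single point.} The variable $G(x)$ is a sum of a Poisson number of signs. By (P2) with $u=0$, this number has mean $\nu\le2C_0B=O(t)$. For $\beta=\sqrt{\kappa/t}\le1$ we get $\E e^{\pm\beta G(x)}=e^{\nu(\cosh\beta-1)}=e^{O(\kappa)}$. Since $y_+^2\le\beta^{-2}e^{\beta y}$ for all $y$,
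\[
\E\,\Phi\big(2^{1-j}G(x)\big)=4^{1-j}\,\E\big(|G(x)|-C_3\sqrt{\kappa t}/4\big)_+^2\le8\cdot4^{-j}\,\frac t\kappa\,e^{O(\kappa)-C_3\kappa/4}\le\frac{\theta^2}{(2k)^3}.\qedhere
\]
\end{proof}

Call a pair $(p,q)$ \emph{tied} if $p$ and $q$ share a cell of level $\max(j(p),j(q))$. Let $R_{pq}=\min(R(p),R(q))$.

\begin{lemma}\label{lem:tied}
There is a random variable $Y_2\ge0$ with $\E Y_2=O(\eta^2\Sigma/k)$ and the following property. On $\mathcal E$, for every $S$ with $|S|\le k$ and every matching $M$ of tied pairs,
\[
\sum_{(p,q)\in M}R_{pq}^{z-2}\,\gap_S(p,q)^2=O(\eta^2\Sigma+Y_1+Y_2).
\]
\end{lemma}
\begin{proof}
Take a tied pair with, say, $j=j(p)\ge j(q)$. Let $c=c(p)$, and call $(c,j)$ the \emph{type} of the pair. We have $N_j(q,c)=N_j(p,c)\le\omega_j(p)\le C_1t$. Hence $\rho(p,c)\le a(p)2^{-j}$ and $\rho(q,c)\le a(q)2^{-j}$, and so
\begin{equation}\label{eq:tied}
\gap_S(p,q)\le\rho(p,q)\le(a(p)+a(q))\,R_{pq}/t.
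\end{equation}
Charge each pair that contains a bad point to its bad point with the largest value of $a$. By~\eqref{eq:tied}, these pairs contribute at most $8Y_1$.

Each remaining pair has $R_{pq}\le2r(p)$, so their values $R_{pq}^z$ sum to $O(\Sigma)$. If $t<\kappa$, then~\eqref{eq:tied} gives $\gap_S(p,q)=O(\eta R_{pq})$, and we are done with $Y_2=0$.

Suppose that $t\ge\kappa$. A remaining pair of type $(c,j)$ has $j\ge1$, is not separated by $H_j$, and lies in
\[
U_{c,j}=\{x\in P:\ j_0(x)\le j,\ \rho(x,c)\le B2^{-j}\}.
\]
This set does not depend on the cuts. Let $Z_{c,j}$ be the variable of Lemma~\ref{lem:key} for it. We have $\theta=O(\eta R_{pq})$ and
\[
\gap_S(p,q)^2\le2\theta^2+2\sum_{s\in S}\big(|\rho(p,s)-\rho(q,s)|-\theta\big)_+^2.
\]
So the bound holds with $Y_2=k\sum_{c,j}(t2^{-j})^{z-2}Z_{c,j}$. Finally, for each $c$, summing a geometric series over $j\ge j_0(x)$ gives $\sum_j|U_{c,j}|(t2^{-j})^z=O(\Sigma)$. Hence $\E Y_2=O(k\cdot k\Sigma\cdot\eta^2/k^3)$.
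\end{proof}

\subsection{From matchings to leaves}

\begin{lemma}\label{lem:parts}
Let $K=\sum_{j=1}^JK_j$. Suppose that $\mathcal E$ holds, that $Y_1\le(B/t)^2\Sigma/t$, and that $Y_2=O(\eta^2\Sigma)$. Then for every admissible partition and every $S$ with $|S|\le k$,
\[
\mass_z+\sum_A|A|\,\osc_S(A)^z=O(\eta^z\Sigma+L^2\tau K).
\]
\end{lemma}
\begin{proof}
The assumption on $Y_1$ gives $Y_1=O(\eta^2\Sigma)$ and $\sum_pR(p)^z=O(\Sigma)$. Since $1/t=O(\eta)$,
\begin{equation}\label{eq:levels}
\sum_p2^{-zj(p)}=O(\eta^z\Sigma).
\end{equation}
All but $K_j$ of the level-$j$ cells consist of points with $j(p)<j$. Thus $\mass_z\le\tau K+\sum_p2^{-zj(p)}$, as required.

Let $i(p)$ be the largest level at which the part of $p$ lies inside a single cell. Call $p$ \emph{deep} if $i(p)\ge j(p)$, and \emph{shallow} otherwise. Suppose that $p$ is shallow and $i(p)=j-1$. Its level-$j$ cell is counted by $K_j$, and by admissibility it is not heavy. There are at most $\tau2^jK_j$ such points, so
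\begin{equation}\label{eq:shallow}
\sum_{p\text{ shallow}}2^{-zi(p)}\le2\tau K.
\end{equation}

For $p$ in a part $A$, write $\frac1{|A|}\sum_{q\in A}\gap_S(p,q)^2=e_1(p)^2+e_2(p)^2$, where $e_1(p)^2$ collects the terms in which both $p$ and $q$ are deep. By the triangle inequality, $\osc_S(A)\le2(e_1(p)+e_2(p))$ for each $p\in A$. It is therefore enough to bound $\sum_pe_1(p)^z$ and $\sum_pe_2(p)^z$. We use the inequality $e^z\le x^z+x^{z-2}e^2$, valid for all $x>0$.

With $x=\eta R(p)$, and since $R(p)^{z-2}\le R_{pq}^{z-2}$,
\[
\sum_pe_1(p)^z\le O(\eta^z\Sigma)+\eta^{z-2}\sum_A\frac1{|A|}\sum_{p,q\in A\text{ deep}}R_{pq}^{z-2}\,\gap_S(p,q)^2.
\]
Two deep points of the same part are tied. Permuting each part uniformly at random shows that the double sum is an average of sums over matchings of tied pairs. By Lemma~\ref{lem:tied}, it is $O(\eta^2\Sigma)$.

With $x=2^{-i(p)}$, and since the part of $p$ has diameter at most $L2^{-i(p)}$,
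\[
\sum_pe_2(p)^z\le\sum_p2^{-zi(p)}+2L^2\sum_{p\text{ shallow}}2^{-zi(p)}.
\]
This is $O(\eta^z\Sigma+L^2\tau K)$, by~\eqref{eq:levels} and~\eqref{eq:shallow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leaves}]
The left side of the second item is always $O(n)$, so the case $k\ge n$ is trivial. As $\opt_{k,z}$ is nonincreasing in $k$, it suffices to treat the $O(\log n)$ powers of two $k\le2n$.

Fix such a $k$, together with $z$ and $t$. By Markov's inequality and Lemmas~\ref{lem:cells} and~\ref{lem:bad}, the bounds $K\le Jke^{O(t)}\ln^2n$ and $Y_1\le(B/t)^2\Sigma/t$ each fail with probability $O(\ln^{-2}n)$. By Lemma~\ref{lem:tied}, the bound $Y_2=O(\eta^2\Sigma)$, with a large enough constant, fails with probability at most $10^{-3}/k$.

Suppose that these bounds and $\mathcal E$ hold. Since $\eta t=O(\log n)$, Lemma~\ref{lem:parts} bounds the left side by
\begin{equation}\label{eq:final}
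O(\eta^z)\,\opt_{k,z}+\tilde O\big(ke^{O(t)}\tau+n2^{-Jz}\big).
\end{equation}
This expression is not random. For each $k$ and $z$, we use the single value of $t$ that minimizes it. The total failure probability is at most $0.004+o(1)$, and~\eqref{eq:final} is then a valid bound for every $t\in[7\ln\ln n,\ln n]$.

Given $\gamma$, let $t_\gamma$ be a large constant times $\kappa(1/\gamma+1/\gamma^2)$. For $t\ge t_\gamma$, the first term of~\eqref{eq:final} is at most $\gamma^z\opt_{k,z}$. If $t_\gamma\le\ln n$, take $t=\max(t_\gamma,7\ln\ln n)$, so that $ke^{O(t)}=\tilde O(\Err(k,\gamma))$. If $t_\gamma>\ln n$, then $\Err(k,\gamma)\ge n$ and the claim is trivial.
\end{proof}

\section{MPC and Local Implementations}\label{sec:mpc}

In the MPC model, machines with limited memory exchange messages in synchronous rounds. When each machine holds $n^{\Omega(1)}$ records, sorting, prefix sums and broadcasts take $O(1)$ rounds~\cite{GSZ11}. The following result puts no restriction on $k$.

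\begin{theorem}
For every constant $\nu\in(0,1)$, Algorithm~\ref{alg:main} can be simulated exactly by machines with $\tilde O(n^\nu d)$ words of memory. With probability $1-O(1/n)$, the simulation takes $O(1)$ rounds and $\tilde O(nd)$ total memory.
\end{theorem}
\begin{proof}
Broadcast the cuts and the $g_i$, which take $\tilde O(d)$ words. Each point emits its contribution to each node on its path, and a zero vector for the siblings of these nodes. Sum by node, and add the noise once per node.

Whether a node is a leaf, and its weight, depend only on the $O(D)$ noisy counts of the nodes on its path and of their siblings. All nodes fetch these counts in parallel by sorting, and each leaf outputs its sphere. If an empty node has to be split, we continue the simulation below it from the top down. This happens only when (E2) fails.
\end{proof}

In the local model, each user holds one point, and the message she sends must itself be private.

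\begin{theorem}
There is a one-round $(\eps,\delta)$-locally private protocol with public randomness whose output satisfies the error bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}, with $\sigma=\tilde O(\sqrt{nd\log(2/\delta)}/\eps)$.
\end{theorem}
\begin{proof}
The error analysis uses the noise only through (E2). We estimate the histogram as in~\cite{CGKM21}. Draw public uniform signs $\epsilon_{i,u}$. User $i$ multiplies her contribution to each node $u$ of her path by $\epsilon_{i,u}$, and adds up the results. The sum has norm at most $2(D+1)$. She releases it with the Gaussian mechanism, as a message $x_i$.

The estimate for node $u$ is $\sum_i\epsilon_{i,u}x_i$. Its error is $\sum_i\epsilon_{i,u}x_i'$, where the vectors $x_i'$ are independent of these signs. With probability $1-ne^{-L}$, they all have norm $\tilde O(\sqrt{d\log(2/\delta)}/\eps)$. Hoeffding's inequality for vectors and a union bound over $O(nD)$ nodes give (E2).
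\end{proof}

\section{Extension to the Chang--Kamath Heuristic}\label{sec:simhash}

The heuristic of~\cite{CK21} uses the SimHash cuts $h(x)=\one[\ip gx>0]$ of~\cite{Charikar02}, a fixed maximum depth $\ell$, and one threshold for all nodes. These cuts only see directions, so we assume that $P$ lies on the unit sphere and $d\ge2$. We analyze the following version. The parameter values are ours, and not those of the tuned implementation.
\begin{enumerate}
\item Draw one cut for each depth. Add $\eps$-DP noise to the count and the sum of every node, with noise bound $\sigma=\tilde O(\ell d/\eps)$.
\item From the root down to depth $\ell$, split every node whose noisy count exceeds $\tau=\ell^3\sigma$.
\item Discard the leaves with noisy count at most $2\sigma$. Replace every other leaf by its noisy mean, projected on the unit ball and weighted by its noisy count.
\end{enumerate}

\begin{theorem}\label{thm:simhash}
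Let $\ln n\le\ell\le n$. This algorithm is $\eps$-DP, and the following holds with probability $0.99$. For all $k$ and $\gamma\in(0,1]$, every $\alpha$-approximate $k$-means solution $S$ for the output, with centers in the unit ball, satisfies
\[
\cost(P,S)\le(1+\gamma)\,\alpha\,\opt_{k,2}+\alpha\cdot\tilde O\Big((2k)^{O(1/\gamma^2)}\,\frac{\ell^4d}\eps+\frac n{\gamma\ell^2}\Big).
\]
\end{theorem}
\begin{proof}
Privacy holds by post-processing. Let $\rho$ be the angle on the sphere, and let every $\lambda_j$ be $\pi$ times the law of a SimHash cut. The cuts separating $x$ and $y$ have measure exactly $\rho(x,y)$. This gives (P1). It also gives (P3) without error, by taking $\xi(h)=1$ if $h(s)=h(c)$ and $\xi(h)=-1$ otherwise.

For (P2), take $m_c=|\ip gc|$, which has bounded density. Let $T$ be the norm of the projection of $g$ on a plane containing $0$, $x$ and $c$. It is independent of whether the cut separates $x$ and $c$, and $\Pr[T\ge u]=e^{-u^2/2}$. A separating cut has $m_c\le|\ip g{x-c}|\le T\rho(x,c)$. So (P2) holds.

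Let $J=\lfloor\log_2(\ell/16)\rfloor$. View the $\ell$ cuts as the start of an infinite sequence, and let $H_1,\dots,H_J$ be consecutive blocks with independent Poisson lengths. The total length has mean below $\ell/2$, so it is at most $\ell$ with probability $1-o(1)$. As in Section~\ref{sec:alg}, with probability $1-1/n$ the noise is at most $\sigma$ at all visited nodes. The leaves then form an admissible partition.

The Euclidean distance from a unit vector to $s\ne0$ is a $1$-Lipschitz function of its angle with $s$, and its distance to $0$ is constant. The angular optimum is $O(\opt_{k,2})$. So Theorem~\ref{thm:leaves} bounds the Euclidean quantity $\Gamma$ of Lemma~\ref{lem:spheres} by $\gamma^2\opt_{k,2}+\tilde O(\Err(k,\gamma)\tau+n/\ell^2)$.

Let $f(S)=\sum_un_u\min_{s\in S}\|\mu_u-s\|^2$ and $V=\sum_un_uy_u^2$, where the sums are over non-empty leaves. Sending each leaf to a single center shows that $\cost(P,S)\le f(S)+V$. For an optimal solution $S^*$, inequality~\eqref{eq:rms} gives
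\[
f(S^*)+V\le\big(\opt_{k,2}^{1/2}+\Gamma^{1/2}\big)^2\le(1+\gamma)\opt_{k,2}+(1+1/\gamma)\Gamma.
\]
There are at most $1+2n\ell/\tau$ leaves. For centers in the unit ball, the noise or the removal of a leaf changes $f$ by $O(\sigma)$. Hence $f(S)\le\alpha f(S^*)+O(\alpha)(\sigma+n/\ell^2)$. Combine these inequalities and rescale $\gamma$.
\end{proof}

The tension between the two additive terms explains our changes to the heuristic. Stripes reach scale $1/n$ within polylogarithmic depth. A threshold that doubles at each level keeps the noise in a mean below the scale of its cell.

\section{Optimality of the Exponent}\label{sec:lower}

For a partition of $P$, let $\overline{\cost}(S)=\sum_A\min_{s\in S}\sum_{p\in A}\|p-s\|^2$. This is the quantity $f(S)+V$ of the previous proof. By Theorem~\ref{thm:leaves} and~\eqref{eq:rms}, stripe cuts give a partition into $1+\tilde O(n/\tau)$ parts with
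\[
\overline{\cost}(S)\le(1+\gamma)\,\cost(P,S)+(2k)^{O(1/\gamma^2)}\tilde O(\tau)\qquad\text{whenever }|S|\le k.
\]
No partition does better, even if it knows $P$, $k$ and $\gamma$.

\begin{theorem}
Let $k\ge2$ be a power of two, let $\gamma\le1/5$, and let $\tau$ be large enough in terms of $k$ and $\gamma$. There is a multiset $P$ of $n$ unit vectors such that, for every partition into at most $n/\tau$ parts, some set $S$ of $k$ centers has
\[
\overline{\cost}(S)\ge(1+\gamma)\,\cost(P,S)+\gamma\,k^{\Omega(1/\gamma^2)}\,\tau .
\]
\end{theorem}
\begin{proof}
Let $b=\lfloor1/(25\gamma^2)\rfloor$ and $d=b\log_2k$. Let $P$ contain each point of $\{\pm d^{-1/2}\}^d$ with multiplicity $\lfloor\tau e^{d/32}2^{-d}\rfloor$. For $\tau\ge2^d$, we have $\tau e^{d/32}/2\le n\le\tau e^{d/32}$.

Let $p$ be uniform in $P$, let $A$ be its part, and let $\mu$ be the mean of $A$. The coordinates of $p$ are independent. By Pinsker's inequality, the mutual information satisfies
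\[
d/32\ge I(p;A)\ge\sum_iI(p_i;A)\ge\tfrac d2\,\E\|\mu\|^2 .
\]
So $\E\|\mu\|\le1/4$.

Divide the coordinates into $\log_2k$ blocks of size $b$, and draw a uniform $x\in\{\pm d^{-1/2}\}^d$. Let $S$ consist of the $k$ vectors that agree with $x$ or with $-x$ on each block. For any vector $y$, the value $\max_{s\in S}\ip ys$ is the sum over the blocks $T$ of $|\ip{y_T}{x_T}|$.

For every $x$, Khintchine's inequality gives $\E_p\max_s\ip ps\ge1/\sqrt{2b}$. On average over $x$, the Cauchy--Schwarz inequality gives $\E\max_s\ip\mu s\le\E\|\mu\|/\sqrt b$. Since $\|p-s\|^2=2-2\ip ps$, some $x$ satisfies
\[
\overline{\cost}(S)-\cost(P,S)\ge\frac{2n}{\sqrt b}\Big(\frac1{\sqrt2}-\frac14\Big)\ge4\gamma n\ge\gamma\,\cost(P,S)+2\gamma n .
\]
Finally, $2n\ge\tau e^{d/32}=\tau k^{\Omega(1/\gamma^2)}$.
\end{proof}

This bound concerns partitions. It is not a lower bound for all private algorithms.

\section{Conclusion}

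A single truncated random tree, built privately in near-linear time, preserves the cost of every $k$-median and $k$-means solution for every $k$. The same analysis gives a guarantee for the random hyperplane heuristic used in practice.

Our results are theoretical, and we did not optimize the polylogarithmic factors, which are large. Our additive error is also a power of $k$ \emph{times} $d$, whereas algorithms that return one solution for a known $k$ achieve a power of $k$ \emph{plus} $kd$~\cite{GKM20}. It would be interesting to know whether a near-linear time summary for all $k$ can have an error of the second form.

\end{document}
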